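\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Poi}{\mathrm{Poi}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Attainable Tail Indices of Common Connections\\ in Sparse Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
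\maketitle

\begin{abstract}
In a sparse exchangeable graph, the number of connections shared by $d$ vertices has a tail whose decay on the logarithmic scale is described by an index $\sigma_d\in[0,1]$; the case $d=1$ is the degree. We ask which sequences $(\sigma_1,\sigma_2,\ldots)$ a single graphex function can produce, and answer the question for graphex functions whose marginal has finite moments of all orders. A sequence occurs if and only if, for each $d$, an explicit system of linear inequalities in two unknowns is solvable. In particular, the degree index and the pairwise index are constrained by $\sigma_2\le 2\sigma_1/(1+\sigma_1)$ and by nothing else, while three indices obey constraints that no two of them reveal. If the graphex function is also required to be non-increasing, a sequence in $(0,1]$ occurs if and only if $-1,\,1/\sigma_1,\,2/\sigma_2,\,3/\sigma_3,\ldots$ is concave. The general constraints are proved with entropy inequalities, and their sufficiency by an explicit construction.
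\end{abstract}

\section{Introduction}

The degree of a vertex, the number of friends shared by two vertices and the number shared by three are the first members of a hierarchy of network statistics. The second is a standard tool in link prediction \citep{LK} and in assessing the fit of a network model \citep{HGH}. When these statistics have power-law tails, each of them supplies an exponent. It is then natural to ask how the exponents are related. Given the degree exponent, how heavy or light can the tail of the common connections be? Are there lists of exponents that no network in a given class can exhibit?

We study these questions for graphex processes, the sparse exchangeable graphs of \citet{CF}, \citet{VR} and \citet{BCCH}. Their degree distribution is well understood. \citet{CPR} show, under a regular variation condition and a technical assumption, that one parameter $\sigma$ governs both the sparsity and the power law of the degrees. Common connections in these models were taken up by \citet{DWD}, whose paper is the starting point of ours. For separable and for non-separable regularly varying graphex functions, they prove a law of large numbers for pairs of vertices whose latent variables exceed a growing threshold, and derive bounds on the tail exponent. They point out that the count makes sense for any number of vertices. They also find by simulation that two models with the same degree exponent can have different pairwise exponents, which prompts our question.

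For other models, common connections have been studied by \citet{BK} in random intersection graphs, by \citet{DG} under preferential attachment, and by \citet{DM} under vertex sampling. These works describe the counts in a given model. The problem of describing all the exponents that can occur together is closer in spirit to the homomorphism domination exponent of \citet{KR} and the tropicalized graph profiles of \citet{BRST} and \citet{BR}. Those theories concern subgraph counts, which include the integer moments of the number of common connections. The tail indices studied here depend on moments of order less than one, and we know of no earlier description of their joint range.

In this paper we attach an index $\sigma_d$ to the common connections of $d$ vertices, assuming only that the marginal of the graphex function has finite moments of all orders. Our main result, Theorem~\ref{thm:main}, determines the set of all sequences $(\sigma_d)_{d\ge1}$. There are three sources of constraints: a tuple of vertices can be shortened, it can be extended, and it can exchange roles with its common connection. We show that these account for everything. The theorem yields closed forms for the range of any two indices and of the first three. For non-increasing graphex functions the answer reduces to the concavity of one sequence, and the non-separable example of \citet{DWD} turns out to be extremal at every order. The entropy tools we use are classical. Concavity of the entropies of subtuples goes back to \citet{Han}, their use in counting to \citet{CGFS}, and gluing conditionally independent copies is a device used, for instance, by \citet{KR}.

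Section~\ref{sec:model} sets up the model, defines the indices and shows how they appear in the random graph. Section~\ref{sec:main} contains the characterization and its consequences. Section~\ref{sec:mono} treats non-increasing graphex functions and the standard examples, and Section~\ref{sec:conc} concludes.

\section{Random graphs, graphex marginals and tail indices}\label{sec:model}

We write $|E|$ for the Lebesgue measure of a set, $x_+=\max(x,0)$, and $\Poi(\lambda)$ for a Poisson variable with mean $\lambda$. The letter $C$ denotes finite constants that may change from line to line.

\subsection{The graphex process}

A \emph{graphex function} is a symmetric measurable function $W:\R_+^2\to[0,1]$ with $0<\iint W<\infty$. Take a unit-rate Poisson process $(\theta_i,\eta_i)_{i\ge1}$ on $\R_+^2$ and, given this process, join each pair $i\ne j$ independently with probability $W(\eta_i,\eta_j)$. The graph $\cG_t$ is induced by the points with $\theta_i\le t$. Loops and isolated vertices play no role below. The graphex marginals are
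\[
\mu_d(x_1,\ldots,x_d)=\int_0^\infty\prod_{i=1}^dW(x_i,z)\diff z,\qquad d\ge1 .
\]
For $0<p\le1$ and $r>0$, put
\[
M_d(p)=\int_{\R_+^d}\mu_d(\bx)^p\diff\bx,\qquad V_d(r)=\bigl|\{\bx\in\R_+^d:\mu_d(\bx)\ge1/r\}\bigr| .
\]
Throughout the paper we assume that
\begin{equation}\label{eq:M}
M_d(1)=\int_0^\infty\mu_1(z)^d\diff z<\infty\qquad\text{for every }d\ge1. \tag{M}
\end{equation}
This says that $\cG_t$ has a finite expected number of stars of each size. It holds whenever $\mu_1$ is bounded.

A \emph{common connection} of $d$ distinct vertices is a further vertex adjacent to all of them. For $y\ge1$, let $N_{t,d}(y)$ be the number of ordered $d$-tuples of distinct vertices of $\cG_t$ with at least $y$ common connections. By Poisson thinning, $d$ vertices with latent variables $\bx$ have $\Poi(t\mu_d(\bx))$ common connections; see \citet{DWD} for $d=2$. The multivariate Mecke formula \citep{LP} therefore gives
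\begin{equation}\label{eq:mean}
\E N_{t,d}(y)=t^d\int_{\R_+^d}\PR\bigl(\Poi(t\mu_d(\bx))\ge y\bigr)\diff\bx .
\end{equation}

\subsection{Tail indices of common connections}

\begin{defn}
The \emph{index of order $d$} of $W$ is
\begin{equation}\label{eq:sigma}
\sigma_d=\inf\{p\in(0,1]:M_d(p)<\infty\}=\limsup_{r\to\infty}\frac{\log V_d(r)}{\log r}\in[0,1].
\end{equation}
We call it \emph{exact} if the upper limit is a limit.
\end{defn}

The two expressions agree because $V_d(r)>0$ for large $r$, $V_d(r)\le r^pM_d(p)$, and $M_d(p)\le M_d(1)+\sum_{j\ge1}2^{-(j-1)p}V_d(2^j)$. We say that $p$ is \emph{$d$-admissible} if $\sigma_d<p\le1$ or $p=1$. In that case $M_d(p)<\infty$. Under the assumptions of \citet{CPR}, $\sigma_1$ is exact and equals their parameter $\sigma$.

The next result shows that $\sigma_d$ describes the slope in a log-log plot of the common connection counts.

\begin{prop}\label{prop:slope}
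Assume \eqref{eq:M}, and let $d\ge1$ and $\beta\in[0,1)$. Almost surely,
\[
\limsup_{t\to\infty}\frac{\log N_{t,d}(t^\beta)}{\log t}=d+(1-\beta)\sigma_d .
\]
If $\sigma_d$ is exact, the upper limit is a limit. In that case, for $0<\beta<1$ and $y=t^\beta$,
\[
\frac{N_{t,d}(y)}{N_{t,d}(1)}=y^{-\sigma_d+o(1)}\qquad\text{almost surely}.
\]
\end{prop}

\begin{proof}
Let $t=2^n$. For $t\le u\le2t$,
\begin{equation}\label{eq:sandwich}
N_{t,d}\bigl((2t)^\beta\bigr)\le N_{u,d}(u^\beta)\le N_{2t,d}(t^\beta).
\end{equation}
Let $p$ be $d$-admissible. Since $\PR(\Poi(\lambda)\ge y)\le\min(1,\lambda/y)\le(\lambda/y)^p$, formula \eqref{eq:mean} gives $\E N_{2t,d}(t^\beta)\le Ct^{d+(1-\beta)p}$. By Markov's inequality and the Borel--Cantelli lemma, $N_{2t,d}(t^\beta)\le n^2t^{d+(1-\beta)p}$ for all large $n$, almost surely. This proves the upper bound.

For the lower bound, put $f=(1+\mu_1)^{d-1}$ and $g(x)=\int W(x,z)f(z)\diff z$. For every integer $m\ge1$, Jensen's inequality and \eqref{eq:M} give
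\[
\int g^m\le\iint W(x,z)\mu_1(x)^{m-1}f(z)^m\diff x\diff z\le\frac12\int\mu_1\bigl(\mu_1^{2m-2}+f^{2m}\bigr)<\infty .
\]
Fix $b\in(\beta,1)$. Set $r=t^{1-b}$, $E=\{\mu_d\ge1/r\}$ and $V=|E|=V_d(r)$, which is bounded away from zero for large $n$. Let $U$ count the ordered $d$-tuples of distinct Poisson points with $\theta_i\le t$ whose latent variables lie in $E$. Sorting pairs of tuples by the number $j$ of shared points, the Mecke formula gives
\[
\E U=t^dV,\qquad \operatorname{Var}U=\sum_{j=1}^dj!\binom dj^2t^{2d-j}\int_{\R_+^j}|E_{\by}|^2\diff\by .
\]
Here $E_{\by}$ is the section of $E$ over $\by$, and $|E_{\by}|=\mathbf 1_E(\by)$ if $j=d$. As $\mathbf 1_E\le r\mu_d$, we have $|E_{\by}|\le rg(y_1)$ for every $j$. Using this twice, together with H\"older's inequality,
\[
\int|E_{\by}|^2\diff\by\le r\int_Eg(x_1)\diff\bx\le rV^{1-1/m}\Bigl(r\int g^{m+1}\Bigr)^{1/m}.
\]
Thus $\operatorname{Var}U/(\E U)^2\le Cr^{1+1/m}/t$, which is summable in $n$ if $m$ is large. Hence $U/\E U\to1$ almost surely.

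Among the tuples counted by $U$, the expected number with fewer than $(2t)^\beta$ common connections is at most $\E U\cdot\PR(\Poi(t^b)<(2t)^\beta)\le Ct^{-b}\,\E U$. By Borel--Cantelli, their number is $o(\E U)$ almost surely. So for all large $n$,
\[
N_{t,d}\bigl((2t)^\beta\bigr)\ge\tfrac12t^dV_d(t^{1-b}).
\]
Since $V_d$ is monotone, the upper limit in \eqref{eq:sigma} may be computed along any geometric sequence. Letting $b\downarrow\beta$ and using \eqref{eq:sandwich} completes the proof.
\end{proof}

\section{Attainable sequences of indices}\label{sec:main}

We call a sequence $(s_d)_{d\ge1}$ in $[0,1]$ \emph{attainable} if some graphex function satisfying \eqref{eq:M} has $\sigma_d=s_d$ for all $d$. In this section we find all attainable sequences, and then describe pairs and triples of indices explicitly.

\subsection{An entropy inequality}

For a random vector $Y$ with density $f$, let $H(Y)=-\E\log f(Y)$ be its differential entropy, with logarithms to any fixed base greater than one. Call $Y$ \emph{regular} if it is bounded, has a density and has finite entropy. A bounded vector with a bounded density is regular. Subvectors of a regular vector are regular, because entropy is subadditive and is bounded above for bounded vectors. Appending a conditionally independent copy of one coordinate given another also preserves regularity, by the chain rule. We use freely that conditioning does not increase entropy \citep{CT}.

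The following form of the Gibbs variational inequality connects entropy with fractional moments.

\begin{lemma}\label{lem:gibbs}
Let $(Y_0,Y_1,\ldots,Y_k)$ be regular, with $W(Y_i,Y_0)$ bounded away from zero for $1\le i\le k$. Put
\[
A=H(Y_1,\ldots,Y_k),\qquad B=H(Y_0,Y_1,\ldots,Y_k)+\sum_{i=1}^k\E\log W(Y_i,Y_0).
\]
Then $(1-p)A+pB\le\log M_k(p)$ for every $p\in(0,1]$.
\end{lemma}

\begin{proof}
Let $f$ be the joint density and $\bar f$ the density of $Y=(Y_1,\ldots,Y_k)$. Set $Q=\prod_iW(Y_i,Y_0)/f(Y_0,Y)$ and $R=\bar f(Y)^{p-1}Q^p$, so that $\E\log R=(1-p)A+pB$. We have $\E[Q\mid Y]\le\mu_k(Y)/\bar f(Y)$. By Jensen's inequality, $\E[R\mid Y]\le\mu_k(Y)^p/\bar f(Y)$, and so $\E R\le M_k(p)$. Finally, $\E\log R\le\log\E R$.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
A sequence $(s_d)_{d\ge1}$ in $[0,1]$ is attainable if and only if, for every $d\ge2$, there exist $\delta,\gamma\ge0$, depending on $d$, such that
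\begin{align}
\gamma&\le\delta+s_d/d, \tag{S0}\label{S0}\\
s_d-s_k&\le(d-k)\{(1-s_k)\gamma-\delta\}, && 1\le k<d, \tag{S1}\label{S1}\\
s_d-s_k&\le(k-d)\delta, && k>d, \tag{S2}\label{S2}\\
s_d-1+(d-s_k)\delta&\le(k-1)\{1-(d-1)\gamma\}, && k\ge1. \tag{S3}\label{S3}
\end{align}
Moreover, every attainable sequence is attained by a graphex function for which $\mu_1$ is bounded and all indices are exact.
\end{theorem}

We refer to \eqref{S0}--\eqref{S3} as the \emph{system of order $d$}. Its last three lines correspond to shortening a tuple, extending it, and exchanging its role with that of its common connection.

\begin{proof}[Proof of necessity]
Let $s_k=\sigma_k$ for all $k$. Fix $d\ge2$ and write $s=\sigma_d$. If $s=0$, then $\delta=\gamma=0$ solves the system, so assume $s>0$.

\emph{Step 1: a typical tuple and its common connection.}
The moment $M_d(p)$ is finite if and only if $\sum_{j\ge1}2^{-jp}|\{2^{-j}<\mu_d\le2^{1-j}\}|$ is finite. By the root test, there is a sequence $L\to\infty$ along which
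\[
|\{1/L<\mu_d\le2/L\}|=L^{s+o(1)} .
\]
From now on, logarithms and entropies are to base $L$. In particular, $\log M_k(p)=o(1)$ for fixed $k$ and fixed $k$-admissible $p$.

Let $\widetilde W=W\mathbf 1_{\{W\ge1/n\}}\mathbf 1_{[0,n]^2}$, with marginals $\widetilde\mu_k$. As $n\to\infty$, $\widetilde\mu_d$ increases to $\mu_d$. We can therefore choose $n=n(L)$ so that the symmetric set $E=\{\widetilde\mu_d>1/L,\ \mu_d\le2/L\}$ has measure $L^{s+o(1)}$. Let $(X_1,\ldots,X_d,Z)$ have density
\[
\frac1m\mathbf 1_E(\bx)\prod_{i=1}^d\widetilde W(x_i,z),\qquad m=\int_E\widetilde\mu_d=L^{s-1+o(1)} .
\]
This vector is regular, its law is symmetric in the $X_i$, and $W(X_i,Z)\ge1/n$. Put $w=-\E\log W(X_1,Z)\ge0$ and, for $0\le k\le d$,
\[
h_k=H(X_1,\ldots,X_k),\qquad J_k=H(X_1,\ldots,X_k,Z)-kw,
\]
where $h_0=0$. The density of $(X_1,\ldots,X_d)$ lies between $1/(2|E|)$ and $2/|E|$ on $E$. Hence
\begin{equation}\label{eq:top}
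h_d=s+o(1),\qquad J_d=\log m=s-1+o(1).
\end{equation}

\emph{Step 2: the two parameters.}
By symmetry, and because conditioning does not increase entropy, both $(h_k)$ and $(J_k)$ have non-increasing increments. Define
\[
\delta_L=J_0-J_1=w-H(X_1\mid Z),\qquad \gamma_L=\delta_L+\frac{h_d-h_1}{d-1}.
\]
Concavity gives $h_1\ge h_d/d$, and therefore
\begin{equation}\label{eq:zero}
\gamma_L\le\delta_L+s/d+o(1).
\end{equation}
It also gives
\begin{align}
h_k&\ge h_d-(d-k)(\gamma_L-\delta_L),&&1\le k\le d,\label{eq:hk}\\
J_k&\ge J_d+(d-k)\delta_L,&&0\le k\le d,\label{eq:Jk}
\end{align}
with equality in \eqref{eq:hk} for $k=1$.

\emph{Step 3: three applications of Lemma~\ref{lem:gibbs}.}
In each of them, $k$ is fixed and $p$ is $k$-admissible.

First let $1\le k<d$, and apply the lemma to $(Z,X_1,\ldots,X_k)$. Here $A=h_k$ and $B=J_k$. By \eqref{eq:top}, \eqref{eq:hk} and \eqref{eq:Jk},
\begin{equation}\label{eq:one}
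s-p\le(d-k)\{(1-p)\gamma_L-\delta_L\}+o(1).
\end{equation}

Next let $k>d$. Given $(X_1,\ldots,X_d,Z)$, draw $X_{d+1},\ldots,X_k$ independently from the conditional law of $X_1$ given $Z$. For the vector $(Z,X_1,\ldots,X_k)$, using $w\ge0$,
\[
A\ge h_d+(k-d)H(X_1\mid Z)\ge h_d-(k-d)\delta_L,\qquad B=J_d-(k-d)\delta_L .
\]
Thus
\begin{equation}\label{eq:two}
s-p\le(k-d)\delta_L+o(1).
\end{equation}

Finally let $k\ge1$. Given $X_1$, draw $Z_1,\ldots,Z_k$ independently from the conditional law of $Z$ given $X_1$. Since $W$ is symmetric, the lemma applies to $(X_1,Z_1,\ldots,Z_k)$. Put $\epsilon_L=1-(d-1)\gamma_L$. The case $k=1$ of \eqref{eq:hk} and \eqref{eq:Jk} gives
\[
H(Z\mid X_1)\ge H(Z\mid X_1)-w=J_1-h_1\ge-\epsilon_L+o(1).
\]
Using \eqref{eq:Jk} again,
\begin{align*}
A&\ge J_0+(k-1)H(Z\mid X_1)\ge s-1+d\delta_L-(k-1)\epsilon_L+o(1),\\
B&=J_1+(k-1)(J_1-h_1)\ge s-1+(d-1)\delta_L-(k-1)\epsilon_L+o(1).
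\end{align*}
Consequently,
\begin{equation}\label{eq:three}
s-1+(d-p)\delta_L\le(k-1)\{1-(d-1)\gamma_L\}+o(1).
\end{equation}

\emph{Step 4: passage to the limit.}
By \eqref{eq:one} with $k=p=1$, $\delta_L$ is bounded above. By \eqref{eq:two} with $p=1$ and arbitrarily large $k$, $\liminf\delta_L\ge0$. In view of \eqref{eq:zero}, we may pass to a subsequence along which $\delta_L\to\delta\ge0$ and $\gamma_L\to\gamma'\in[-\infty,\delta+s/d]$. Set $\gamma=\max(\gamma',0)$, so that \eqref{S0} holds.

Inequality \eqref{eq:one} remains true when $\gamma_L$ is replaced by its positive part. Letting $L\to\infty$ and then $p\downarrow\sigma_k$ gives \eqref{S1}, and \eqref{eq:two} gives \eqref{S2} in the same way. If $\gamma'\ge0$, then \eqref{eq:three} gives \eqref{S3}. If $\gamma'<0$, it still gives \eqref{S3} for $k=1$, which does not involve $\gamma$. Hence $(d-1)\delta\le1-s$, and so $s-1+d\delta\le\delta\le1$. As $\gamma=0$, this implies \eqref{S3} for all $k\ge2$.
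\end{proof}

\begin{proof}[Proof of sufficiency]
Fix a solution $(\delta,\gamma)$ of the system of each order $d\ge2$. For $d=1$ use $(\delta,\gamma)=(1,0)$, which always satisfies \eqref{S0}--\eqref{S3}. For each $d$ put
\[
\nu=s_d+d\delta-d\gamma,\qquad\epsilon=1-(d-1)\gamma .
\]
Then $\nu\ge0$ by \eqref{S0}, and $\epsilon\ge0$ by letting $k\to\infty$ in \eqref{S3}.

\emph{Construction.}
We build $W$ in levels $j=1,2,\ldots$. The order of level $j$ is the integer $d$ for which $j/2^{d-1}$ is an odd integer. Thus $2^d\le2j$, and the levels of a given order form an arithmetic progression. Using the parameters of that order, set
\[
L=2^j,\qquad q=\lceil L^\gamma\rceil\le2L^\gamma,\qquad n=\lceil L^\nu\rceil\le2L^\nu,\qquad\rho=e^{-\sqrt j}.
\]
Level $j$ consists of $n$ copies of the following block. The block has $dq$ intervals of length $L^{-\delta}$, called \emph{cells} and labelled $(i,u)$ with $1\le i\le d$ and $1\le u\le q$. It also has $q^d$ intervals of length $1/L$, called \emph{connectors} and labelled $(u_1,\ldots,u_d)\in\{1,\ldots,q\}^d$. We put $W=\rho$ between the connector $(u_1,\ldots,u_d)$ and each of the cells $(i,u_i)$ of the same block. All intervals of all blocks are placed disjointly in $\R_+$, and $W=0$ elsewhere.

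On a connector, $\mu_1=\rho dL^{-\delta}\le2j\rho$. On a cell, $\mu_1=\rho q^{d-1}/L\le\rho2^dL^{-\epsilon}\le2j\rho$. Hence $\mu_1$ is bounded.

\emph{Upper bounds on the indices.}
Fix $k\ge1$ and $p\in[s_k,1]$ with $p>0$. If $\mu_k(\bx)>0$, then all the $x_i$ lie in one block, and either all are in cells or all are in connectors.

In the first case, they occupy $l\le\min(k,d)$ cells with distinct first labels, and $\mu_k(\bx)=\rho^kq^{d-l}/L$. For given $l$, such tuples at level $j$ have measure at most $nd^kq^lL^{-k\delta}$. The resulting bound on their contribution to $M_k(p)$ is non-decreasing in $l$. The total over $l$ is therefore at most $d^{k+1}2^{d+1}\rho^{kp}L^{e_1}$, where
\[
e_1=s_d-p+(d-k)\delta-(1-p)(d-k)_+\gamma .
\]
Since $\epsilon\ge0$, $e_1$ is non-increasing in $p$. At $p=s_k$ it is at most zero, by \eqref{S1} if $k<d$, by \eqref{S2} if $k>d$, and trivially if $k=d$.

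In the second case, the connectors have a neighbouring cell in common. Such tuples at level $j$ have measure at most $ndq(q^{d-1}/L)^k$, and on them $\mu_k\le\rho^kdL^{-\delta}$. They contribute at most $d^22^{2+k(d-1)}\rho^{kp}L^{e_2}$, where, by \eqref{S3},
\[
e_2=\nu+\gamma-k\epsilon-p\delta=s_d-1+(d-p)\delta-(k-1)\epsilon\le0 .
\]

As $2^d\le2j$, we conclude that $M_k(p)\le\sum_jCj^Ce^{-kp\sqrt j}<\infty$, with $C$ depending only on $k$. Taking $p=1$ shows that $W$ is a graphex function satisfying \eqref{eq:M}. Taking the infimum over $p$ gives $\sigma_k\le s_k$.

\emph{Lower bounds and exactness.}
At a level of order $d$, consider the $d$-tuples that lie in one block and have $x_i$ in a cell with first label $i$, for every $i$. They have measure $nq^dL^{-d\delta}\ge L^{s_d}$, and on them $\mu_d=\rho^d/L$. Hence
\[
V_d\bigl(2^je^{d\sqrt j}\bigr)\ge2^{js_d}
\]
along an arithmetic progression of $j$. By monotonicity, $\liminf_{r\to\infty}\log V_d(r)/\log r\ge s_d$. So $\sigma_d=s_d$, and this index is exact.
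\end{proof}

\subsection{Pairs and triples of indices}

We now eliminate $\delta$ and $\gamma$ in the cases of most interest. Substituting \eqref{S0} into \eqref{S1} gives
\begin{equation}\label{eq:up}
s_d\{k+(d-k)s_k\}\le ds_k\{1-(d-k)\delta\},\qquad1\le k<d,
\end{equation}
and this is equivalent to \eqref{S1} when $\gamma=\delta+s_d/d$. For $\delta=0$ and positive $s_k,s_d$, it reads $k/s_k-k\le d/s_d-d$. Checking the remaining inequalities, we obtain the following criterion.
\begin{enumerate}
\item[$(*)$] If $(s_m)$ is positive, $m/s_m-m$ is non-decreasing in $m$, and $s_k\ge s_d$ for all $k>d$, then $(\delta,\gamma)=(0,s_d/d)$ solves the system of order $d$.
\end{enumerate}

\begin{cor}\label{cor:pair}
Let $1\le k<d$ and $a,b\in[0,1]$. There is a graphex function satisfying \eqref{eq:M} with $(\sigma_k,\sigma_d)=(a,b)$ if and only if
\begin{equation}\label{eq:pair}
b\le\frac{da}{k+(d-k)a}\qquad\text{and}\qquad(k-1)(1-b)\le(d-1)(1-a).
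\end{equation}
In particular, the only constraint on $(\sigma_1,\sigma_2)\in[0,1]^2$ is $\sigma_2\le2\sigma_1/(1+\sigma_1)$.
\end{cor}

\begin{proof}
The first inequality follows from \eqref{eq:up}. The second is trivial for $k=1$. For $k\ge2$, the system of order $k$ gives $(k-1)\delta\le1-a$ by the first case of \eqref{S3}, and $a-b\le(d-k)\delta$ by \eqref{S2}. Together these give the second inequality.

Conversely, assume \eqref{eq:pair}. If $a=0$, then $b=0$, and the zero sequence is attainable. If $0<a\le b$, take
\[
s_m=\min\Bigl\{b,\frac{ma}{k+(m-k)a}\Bigr\},\qquad m\ge1 .
\]
Then $s_k=a$ and $s_d=b$. Both $s_m$ and $m/s_m-m=\max\{m(1/b-1),k(1/a-1)\}$ are non-decreasing, so $(*)$ applies at every order.

If $b<a$, put $\delta=(a-b)/(d-k)\le1$ and $s_m=(a-(m-k)\delta)_+$. The second inequality in \eqref{eq:pair} says that $s_1\le1$. At an order $m$ with $s_m=0$, the system is solved by $(0,0)$. At an order with $s_m>0$, it is solved by $(\delta,0)$. Indeed, \eqref{S0}--\eqref{S2} are immediate, and \eqref{S3} follows from $s_m-1+m\delta=s_1-1+\delta\le s_1\delta\le1$.
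\end{proof}

\begin{cor}\label{cor:triple}
Let $a,b,c\in[0,1]$ and $\Delta=(b-c)_+$. There is a graphex function satisfying \eqref{eq:M} with $(\sigma_1,\sigma_2,\sigma_3)=(a,b,c)$ if and only if
\begin{equation}\label{eq:triple}
b(1+a)\le2a(1-\Delta),\qquad(2-a)\Delta\le1-b,\qquad c(2+b)\le3b .
\end{equation}
\end{cor}

\begin{proof}
In the system of order $2$, \eqref{S2} gives $\delta\ge\Delta$. The first two inequalities then follow from \eqref{eq:up} and \eqref{S3} with $k=1$. The third is part of Corollary~\ref{cor:pair}.

Conversely, assume \eqref{eq:triple} and consider the sequence $(a,b,c,c,c,\ldots)$. The systems of order $d\ge3$ are solved by $(0,0)$ if $c=0$, and by $(*)$ otherwise. For $d=2$, take $\delta=\Delta$ and $\gamma=\Delta+b/2$. Then \eqref{S0} and \eqref{S2} are clear, while \eqref{S1} and the case $k=1$ of \eqref{S3} are the first two inequalities in \eqref{eq:triple}.

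For the other cases of \eqref{S3}, note that $\Delta\le\min(b,1-b)$. The case $k=2$ requires $(3-b)\Delta-2+3b/2\le0$. The left side is at most $(4-b)(b-\frac12)$ and at most $(2-b)(\frac12-b)$, and one of these is non-positive. For $k\ge3$, it suffices to observe that $b-1+2\Delta\le\Delta\le b\le2(1-\gamma)$.
\end{proof}

\begin{example}
Any two of the values $\sigma_1=1/3$, $\sigma_2=1/2$, $\sigma_3=0$ can occur together, by Corollary~\ref{cor:pair}. All three cannot, since the first inequality in \eqref{eq:triple} fails. More generally, suppose that $\sigma_2=2\sigma_1/(1+\sigma_1)>0$. Then \eqref{eq:up} forces $\delta=0$ in the system of order $2$, and \eqref{S2} gives $\sigma_d\ge\sigma_2$ for every $d\ge3$.
\end{example}

\section{Non-increasing graphex functions}\label{sec:mono}

Many models in use rank the vertices by a single measure of sociability, so that $W$ is non-increasing in each argument. For such functions the indices can be read off from
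\[
m_d(x)=\mu_d(x,\ldots,x)=\int_0^\infty W(x,z)^d\diff z,\qquad\tau_d=\liminf_{x\to\infty}\frac{-\log m_d(x)}{\log x}.
\]
We allow $\tau_d=\infty$, in which case $d/\tau_d=0$. A sequence is \emph{concave} if its increments are non-increasing.

\begin{theorem}\label{thm:mono}
Consider graphex functions that satisfy \eqref{eq:M} and are non-increasing in each argument.
\begin{enumerate}[(i)]
\item For each such function, $\sigma_d=d/\tau_d$ for all $d\ge1$.
\item A sequence $(s_d)_{d\ge1}$ in $[0,1]$ is the index sequence of such a function if and only if it is identically zero, or it is positive and
\[
-1,\quad\frac1{s_1},\quad\frac2{s_2},\quad\frac3{s_3},\quad\ldots
\]
is concave. The function can be chosen with all indices exact.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By monotonicity, $\mu_d\ge m_d(x)$ on $[0,x]^d$. By H\"older's inequality, $\mu_d(\bx)\le\prod_im_d(x_i)^{1/d}$. So for $x>0$ and $0<p\le1$,
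\begin{equation}\label{eq:diag}
x^dm_d(x)^p\le M_d(p)\le\Bigl(\int_0^\infty m_d(u)^{p/d}\diff u\Bigr)^d .
\end{equation}
The left inequality gives $\tau_d\ge d/p$ for all $d$-admissible $p$, that is, $d/\tau_d\le\sigma_d\le1$. If $d/\tau_d<p\le1$, then $m_d^{p/d}$ is integrable at infinity. It is integrable on bounded intervals because $m_d^{p/d}\le1+\mu_1$. Hence $M_d(p)<\infty$, and $\sigma_d\le d/\tau_d$.

(ii) We begin with necessity. The Cauchy--Schwarz inequality gives $m_d^2\le m_{d-1}m_{d+1}$ for $d\ge2$, and therefore
\begin{equation}\label{eq:concave}
2\tau_d\ge\tau_{d-1}+\tau_{d+1}.
\end{equation}
We claim that this also holds for $d=1$, with $\tau_0=-1$. Since $\tau_1\ge1$, we may assume $\tau_2>3$. Let $3<r<\tau_2$ and let $x$ be large. For $z>x$, symmetry and monotonicity give $xW(x,z)^2\le m_2(z)\le z^{-r}$. Thus
\[
m_1(x)\le\sqrt{xm_2(x)}+x^{-1/2}\int_x^\infty z^{-r/2}\diff z\le Cx^{-(r-1)/2},
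\]
which proves the claim. The $\tau_d$ are non-decreasing because $W\le1$, so by \eqref{eq:concave} they are all finite or all infinite for $d\ge1$. Necessity now follows from (i).

For sufficiency, the zero sequence is attained by $W=\mathbf 1_{[0,1]^2}$. Otherwise put $T_0=-1$ and $T_d=d/s_d\ge d$, and let $\ell(x)=\exp\{-\sqrt{\log(1+x)}\}$. Define
\[
W(x,z)=W(z,x)=\ell(x)\min\Bigl\{1,\ \inf_{k\ge1}\bigl(x^{T_k}z\bigr)^{-1/k}\Bigr\},\qquad0\le z\le x,
\]
where negative powers of $0$ are infinite. This is a non-increasing function of the larger and of the smaller argument, hence of each argument.

Since $T_d\ge1$, we have $z^{-T_d}x^{-1}\le x^{-T_d}z^{-1}$ for $z\ge x$. So for $x\ge1$,
\[
m_d(x)\le\ell(x)^d\int_0^x\min\{1,x^{-T_d}z^{-1}\}\diff z+x^{-T_d}\int_x^\infty\frac{\ell(z)^d}{z}\diff z .
\]
The first integral equals $x^{-T_d}\{1+(T_d+1)\log x\}$, and $\ell$ decays faster than every power of the logarithm. Hence $m_d(x)=O(x^{-T_d}(\log x)^{-2d})$ as $x\to\infty$. This shows that $\tau_d\ge T_d$ and that $m_d^{1/d}$ is integrable on $[1,\infty)$. On $(0,1)$ we have $m_d^{1/d}\le1+m_1$, and $\int_0^1m_1\le1+\int_1^\infty m_1<\infty$ by symmetry. The right inequality in \eqref{eq:diag} now gives \eqref{eq:M}.

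For the reverse bound, fix $d$ and put $a=T_d-T_{d-1}$ and $c=da-T_d$. Concavity gives $T_k+c\le ak$ for all $k\ge0$. Taking $k=0$ shows that $c\le1$, and letting $k\to\infty$ shows that $a\ge1$. For $x\ge1$ we therefore have $x^c\le x$ and $W(x,x^c)\ge\ell(x)x^{-a}$, so that
\[
m_d(x)\ge x^cW(x,x^c)^d\ge\ell(x)^dx^{-T_d}.
\]
Thus $\tau_d=T_d$ and $\sigma_d=s_d$. The same bound gives $V_d(x^{T_d}\ell(x)^{-d})\ge x^d$ for all $x\ge1$, so $\sigma_d$ is exact.
\end{proof}

\begin{cor}\label{cor:mono}
For non-increasing graphex functions satisfying \eqref{eq:M},
\begin{equation}\label{eq:extreme}
\sigma_d\ge\frac{d\sigma_1}{d+(d-1)\sigma_1},\qquad d\ge1 .
\end{equation}
The pairs $(\sigma_1,\sigma_2)\in[0,1]^2$ that occur in this class are exactly those with
\[
\frac{2\sigma_1}{2+\sigma_1}\le\sigma_2\le\frac{2\sigma_1}{1+\sigma_1}.
\]
\end{cor}

\begin{proof}
The case $\sigma_1=0$ is immediate. Otherwise, concavity gives $\tau_d\le-1+d(\tau_1+1)$, which is \eqref{eq:extreme}. The second display says that $1\le\tau_2-\tau_1\le\tau_1+1$. This is necessary because $(\tau_d)_{d\ge0}$ is concave and $\tau_d\ge d$ for $d\ge1$. It is sufficient because the sequence can be continued linearly.
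\end{proof}

We end with the two families compared by \citet{DWD}.

\paragraph{Separable case.}
Let $W(x,y)=(1+x)^{-\alpha}(1+y)^{-\alpha}$ with $\alpha>1$. Then $m_d(x)$ is proportional to $(1+x)^{-d\alpha}$, and $\sigma_d=1/\alpha$ for every $d$.

\paragraph{Non-separable case.}
Let $W(x,y)=(1+x+y)^{-\alpha}$ with $\alpha>2$. Then $m_d(x)$ is proportional to $(1+x)^{1-d\alpha}$, and $\sigma_d=d/(d\alpha-1)$. Equality holds in \eqref{eq:extreme} for all $d$. So among the functions of Theorem~\ref{thm:mono} with the same degree index, this one has the smallest index, and in that sense the heaviest tail, at every order.

\begin{remark}
In both families the indices are exact, since $V_d(1/m_d(x))\ge x^d$. The values of $1+\sigma_2$, namely $1+1/\alpha$ and $1+2/(2\alpha-1)$, are the left endpoints of the intervals that \citet{DWD} give for the exponent of the probability mass function. Their simulations at $t=1000$ indicate a heavier pairwise tail in the separable model when the degree indices agree. By Proposition~\ref{prop:slope}, the order is the opposite as $t\to\infty$. For example, if $\sigma_1=1/3$, then $\sigma_2=1/3$ in the separable model and $\sigma_2=2/7$ in the non-separable one.
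\end{remark}

\section{Conclusion}\label{sec:conc}

We have determined which tail indices of common connections can coexist in a graphex process whose marginal has finite moments of all orders, both in general and for non-increasing graphex functions. In general, a heavy degree tail limits how light the pairwise tail can be but not how heavy. Monotonicity limits it from both sides. The inequalities involve only growth rates of observable counts, so asymptotic exponents that violate them rule out an entire class of models.

Our results are on the logarithmic scale, and they do not address constants, slowly varying corrections or finite-sample estimation. The functions constructed for Theorem~\ref{thm:main} are bipartite and split into infinitely many blocks. It would be interesting to know which sequences remain attainable in assortative models, for instance when $W$ is a positive semidefinite kernel.

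\end{document}
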